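\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{On Optimal Erasure-Coded Caching with Storage Cost in Dense Mobile Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Erasure coding lowers the cost of caching at mobile helpers, but one must decide how much coded data each helper holds. Under a hard storage budget the best allocation can be unequal, and even evaluating an allocation is \#P-hard. We show that in dense networks the problem has a simple exact solution once storage is charged for, as it is in retention-aware caching. Suppose that a requester meets each of $n$ helpers independently with probability $p\le p_0<1$, and that $np$ exceeds a constant depending only on $p_0$. Then, for every storage price, the sum of the miss probability and the storage cost is minimized by storing a fraction $1/k$ of the content on each of $m$ helpers, for some integers $k$ and $m$. The constant is not made explicit. Under the same assumptions we compute the global optimum of retention-aware caching with finite caches in polynomial time, when contents may be cut into separately coded segments and caches may be rewritten between slots at no charge.
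\end{abstract}

\section{Introduction}
Vehicles that carry popular contents can serve one another and so relieve the backhaul. Keeping a content in a cache has a cost of its own, and retention-aware caching weighs this cost against that of downloading \cite{Shukla}. Ahani and Yuan \cite{AY} solved the resulting problem for Poisson contacts of a common rate, with each helper storing a content in full or not at all. The decision for a content in a slot is then one integer, and dynamic programming applies. Whole copies can, however, be more expensive than erasure-coded fragments by an unbounded factor (Section~\ref{sec:eval}). With coding, the decision becomes a real vector and the objective is discontinuous.

Choosing this vector under a hard budget is the storage allocation problem, posed for delay tolerant networks by Jain et al.\ \cite{Jain}. The closest work to ours is that of Leong, Dimakis, and Ho \cite{LDH}. They showed that evaluating an allocation is \#P-hard, and recorded an example in which no \emph{symmetric} allocation, meaning one whose nonzero entries are equal, is optimal. They proved that replication is optimal for very small access probabilities. They also proved that even spreading has a vanishing additive gap when the expected amount of accessed data exceeds the content size. Optimization within the symmetric class was studied in \cite{LDH,Sardari}, and for mobile nodes in \cite{LDHdelay}. The work in \cite{LDH} also treats a budget that holds on average, but only among symmetric allocations and with a fixed number of accessed nodes. Daskalakis et al.\ \cite{DDDMS} gave an additive approximation scheme that allows unequal access probabilities. The variant with a fixed number of accessed nodes is tied to conjectures of Erd\H{o}s and Samuels \cite{Alon}; the recent bounds in \cite{Ling} concern sums whose mean is below the threshold. None of these results identifies the cheapest allocation at a given storage price. Our contributions are as follows.

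\begin{itemize}
\item We formulate retention-aware caching with user mobility and arbitrary coded allocations.
\item We solve it when the probability $p$ of meeting a helper is at most $p_0<1$, and the expected number $np$ of helpers met is at least a constant $\Lambda_0(p_0)$. Namely,
\begin{itemize}
\item we prove that at every storage price some symmetric allocation is exactly optimal (Theorem~\ref{thm:main}), which determines the whole convex envelope of the tradeoff between storage and miss probability;
\item we derive a globally optimal polynomial-time algorithm for many contents and finite caches, allowing separately coded segments and free rewriting between slots (Theorem~\ref{thm:alg}).
\end{itemize}
\item We show that the price is essential: with a hard budget, symmetric allocations remain suboptimal in arbitrarily dense networks.
\end{itemize}

\section{System Model and Problem Formulation}
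\subsection{System Model}
We take the mobility model of \cite{AY}. There are $n$ helpers with caches of size $s$, a library of $C$ contents of unit size, and $T$ slots of duration $\delta$. A requester meets the helpers according to independent Poisson processes of rate $\lambda$. Hence the set $A\subseteq[n]=\{1,\dots,n\}$ of helpers met in a slot contains each helper independently with probability $p=1-e^{-\lambda\delta}$. We write $q=1-p$ and $\Lambda=np$. The expected number of requests for content $c$ in a slot is $W_c>0$.

A content may be cut into finitely many segments, each encoded separately. The \emph{allocation} of a segment is a vector $x\in[0,1]^n$, where $x_i$ is the amount of coded data at helper $i$ relative to the segment's length. Put $x(B)=\sum_{i\in B}x_i$. The requester recovers the segment if and only if $x(A)\ge1$. This condition is necessary for any code, and maximum distance separable codes attain it \cite{LDH}.

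\subsection{Cost Model}
A segment that is not recovered is downloaded from the server at a cost equal to its length. One unit of storage costs $\alpha f(t)\ge0$ in slot $t$, where $\alpha\ge0$ and $f$ is nondecreasing. The miss probability and the storage of an allocation are
\[
\Phi(x)=\Pr[x(A)<1],\qquad S(x)=x([n]).
\]
For integers $0\le m\le n$ and $k\ge1$, the \emph{symmetric allocation} $(m,k)$ has $m$ entries equal to $1/k$ and all others zero. Its storage is $m/k$ and its miss probability is $F_m(k)=\Pr[\mathrm{Bin}(m,p)<k]$. The allocations considered in \cite{AY} are those with $k=1$.

\subsection{Problem Formulation}
Let segment $j$ of content $c$ have length $z_{ctj}$ and allocation $x^{ctj}$ in slot $t$, with $\sum_jz_{ctj}=1$. The problem is
\begin{equation}\label{eq:problem}
\min\ \sum_{t,c,j}z_{ctj}\big(W_c\Phi(x^{ctj})+\alpha f(t)S(x^{ctj})\big)
\quad\text{s.t.}\quad \sum_{c,j}z_{ctj}\,x^{ctj}_i\le s\ \text{ for all } i,t .
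\end{equation}
As in the formulation of \cite{AY}, filling a cache is free and no constraint links consecutive slots. The core of \eqref{eq:problem} is the problem for one segment at a price $\theta>0$:
\begin{equation}\label{eq:single}
\min_x\ J(x)=\Phi(x)+\theta S(x).
\end{equation}
The minimum exists because $\Phi$ is lower semicontinuous. Allowing entries above $1$ does not lower it. We put
\[
J_{m,k}=F_m(k)+\theta m/k,\qquad V=\min_{m,k}J_{m,k},\qquad \tau=\theta/p .
\]

\section{Problem Analysis}
Our goal is to show that the minimum in \eqref{eq:single} is $V$. We first bound $\Phi$ from below, nearly tightly for general allocations and tightly for those without small entries. We then show that the small entries of a minimizer are too few and too small to pay for their storage.

Write $D=1-x(A)$ for the deficit, $D_i=1-x(A\setminus\{i\})$, and $y^\pm=\max\{\pm y,0\}$.

\begin{lemma}\label{lem:local}
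Every allocation without an entry in $(0,\frac12)$ has $J\ge V$. If $x$ minimizes $J$ and $N=\{i:x_i<1\}$, then for every $i$:
\begin{enumerate}
\item[(a)] $\Pr[x_i<D_i\le y]\le\tau(y-x_i)$ for $y\ge x_i$;
\item[(b)] $\Pr[y<D_i\le x_i]\ge\tau(x_i-y)$ for $0\le y\le x_i$, and hence $\Pr[0<D\le x_i]\ge q\tau x_i$;
\item[(c)] if $0<x_i<1$, then $p(x(N)-x_i)\ge1-x_i$, and hence $1-pS(x)\le qx_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
If no entry is in $(0,\frac12)$, the entries in $[\frac12,1)$ can be lowered to $\frac12$ without changing $\Phi$. With $m$ nonzero entries, of which $h$ are halves, $J=q^m+hpq^{m-1}+\theta(m-h/2)$. This is linear in $h$, so it is at least $\min\{J_{m,1},J_{m,2}\}$.

We have $\Phi(x)=q\Pr[D_i>0]+p\Pr[D_i>x_i]$. Replacing $x_i$ by $y$ gives (a) and (b). For (c), obtain $x^0$ from $x$ by setting entry $i$ to zero, and $x^1$ from $x^0$ by dividing the entries in $N$ by $1-x_i$. Then $\Phi(x)=q\Phi(x^0)+p\Phi(x^1)$. Since $J(x)\le qJ(x^0)+pJ(x^1)$, we get $x(N)\le(x(N)-x_i)(q+p/(1-x_i))$, which is (c).
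\end{proof}

From now on, fix $p_0<1$, put $q_0=1-p_0$, and consider a sequence of instances and nonzero allocations with $p\le p_0$ and $\Lambda\to\infty$. Limits and the symbols $O$ and $o$ refer to this sequence. All inequalities are asserted for its sufficiently late terms.

Let $b_r=\Pr[|A|=r]$ and $F=F_n$. The subscript in $\E_r$ and $\Pr_r$ denotes conditioning on $|A|=r$. For an allocation $x$, put $\Phi=\Phi(x)$, $S=S(x)$, and
\[
M=\max_ix_i,\quad \kappa=\frac nS\ge1,\quad k=\lfloor\kappa\rfloor,\quad w=\frac1{k+1},\quad \beta=\frac{1-k/\kappa}{w}\in[0,1).
\]
Then $\E_kD=\beta w$ and $S=(1-\beta)n/k+\beta n/(k+1)$. Therefore
\begin{equation}\label{eq:chord}
F(k)+\beta b_k+\theta S=(1-\beta)J_{n,k}+\beta J_{n,k+1}\ge V .
\end{equation}
We call the sequence of allocations \emph{regular} if
\begin{equation}\label{eq:regular}
(\Lambda-\kappa)/\sqrt\Lambda\to\infty\qquad\text{and}\qquad \kappa\,b_{k+1}\min\{1,\sqrt{pSM}\}\to0 .
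\end{equation}
In that case $pS>1$ and $n-\kappa\ge qn$. For $r\le n-2$, define
\[
w_r=\frac{S-1}{n-1-r},\qquad a_r=b_r(n-r)(n-r-1),\qquad e_r^\pm=\frac{\E_rD^\pm}{(n-r)(S-1)} .
\]
Direct computation gives
\begin{equation}\label{eq:a}
a_re_r^\pm=\frac{b_r\E_rD^\pm}{w_r},\qquad \frac{a_r}{a_{r-1}}=1+\frac{p(n-1)-r}{qr},
\end{equation}
\begin{equation}\label{eq:w}
qw\le w_0\le\frac1\kappa,\qquad w_k-w=\frac{(1-\beta)wn}{k(n-1-k)},\qquad w\le w_k\le w_{k+1}\le\Big(1+O\Big(\frac1k\Big)\Big)w .
\end{equation}

The bound in \cite[Lemma 1]{LDH} treats each value of $|A|$ separately. The next lemma links consecutive values, in the manner of Wald's identity. Its proof also uses an exchangeable pair in the sense of Stein \cite{Stein}.

\begin{lemma}\label{lem:layers}
Let $x$ be regular and let $g=\min\{1,D^+/w_0\}$. Then
\begin{align}
\E[g;\,|A|<k]&\ge F(k)-a_{k-1}e_k^-,\label{eq:low}\\
\E[g;\,|A|>k]&\ge a_{k+1}e^+_{k+1},\label{eq:high}\\
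\Phi&\ge F(k)+\beta b_k\,w/w_k+\Sigma,\label{eq:master}
\end{align}
where $\Sigma=(a_k-a_{k-1})e_k^-+(a_{k+1}-a_k)e^+_{k+1}+\E[1-g;\,D>0]$ is a sum of three nonnegative terms.
\end{lemma}
\begin{proof}
If $|A|=r$, the entries outside $A$ sum to $S-1+D$. Thus
\begin{equation}\label{eq:id}
\sum_{j\notin A}(D-x_j)=(S-1)(D/w_r-1).
\end{equation}
Adding a uniform $j\notin A$ to a uniform $r$-set gives a uniform $(r+1)$-set. Taking positive parts and expectations in \eqref{eq:id} therefore gives
\begin{equation}\label{eq:step}
\E_r(D-w_r)^+\le\frac{n-r}{n-1-r}\,\E_{r+1}D^+ .
\end{equation}
Since $w_0\le w_r$, we have $g\ge(D^+-(D-w_r)^+)/w_r$. Hence
\begin{equation}\label{eq:tele}
b_r\E_rg\ \ge\ a_r(e_r^+-e_{r+1}^+)\ =\ b_r+a_r(e_r^--e_{r+1}^-),
\end{equation}
where the equality is the expectation of \eqref{eq:id}. Put $K=\lfloor p(n-1)\rfloor$. By \eqref{eq:a}, $a_r$ is nondecreasing for $r\le K$. Summing the last expression in \eqref{eq:tele} over $r<k$ proves \eqref{eq:low}.

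For $k<r<K$, apply \eqref{eq:tele} to the fraction $a_{k+1}/a_r$ of $b_r\E_rg$, and apply $\E_rg\ge\E_Kg$ to the rest. This gives
\[
\E[g;\,|A|>k]\ge a_{k+1}(e^+_{k+1}-e^+_K)+\E_Kg\sum_{k<r<K}b_r\Big(1-\frac{a_{k+1}}{a_r}\Big).
\]
The last sum is bounded away from zero. Indeed, the range $K-\sqrt\Lambda\le r<K$ has probability bounded away from zero, and on it $a_r/a_{k+1}\to\infty$ uniformly, by \eqref{eq:a} and \eqref{eq:regular}. Also $a_{k+1}e_K^+\le q^{-2}\kappa b_{k+1}\E_KD^+$. By \eqref{eq:regular}, inequality \eqref{eq:high} follows once we show
\begin{equation}\label{eq:tail}
\E_KD^+\le\min\{1,2\sqrt{pSM}\}\,\E_Kg .
\end{equation}

The first bound in \eqref{eq:tail} holds because $D^+\le g$. For the second, let $\psi(y)=(y-w_0)^+$. For a $K$-set $A$, $i\in A$, and $j\notin A$, let $D^{ij}=D+x_i-x_j$ be the deficit after exchanging $i$ and $j$. Then $\sum_{i,j}(D-D^{ij})=n(D-\E_KD)$, and $\E_KD\le0$. As exchanges are reversible,
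\begin{align*}
n\,\E_K\psi(D)^2&\le\E_K\sum_{i,j}(D-D^{ij})\psi(D)
=\E_K\sum_{i,j}(D-D^{ij})^+\big(\psi(D)-\psi(D^{ij})\big)\\
&\le K\Big(\sum_jx_j^2\Big)\Pr\nolimits_K[D>w_0]\le n\,pSM\,\Pr\nolimits_K[D>w_0].
\end{align*}
The Cauchy--Schwarz inequality gives $\E_K\psi(D)\le\sqrt{pSM}\,\Pr_K[D>w_0]\le\sqrt{pSM}\,\E_Kg$. Finally, $D^+=w_0g+\psi(D)$ and $w_0\le M\le\sqrt{pSM}$. This proves \eqref{eq:tail}.

For \eqref{eq:master}, write $\Phi=\E g+\E[1-g;D>0]$. Add \eqref{eq:low}, \eqref{eq:high}, and the inequality in \eqref{eq:tele} for $r=k$, and use $a_ke_k^+=\beta b_kw/w_k+a_ke_k^-$.
\end{proof}

To use \eqref{eq:chord}, we must remove the factor $w/w_k$ from \eqref{eq:master}. This is impossible in general, as the allocation $(n-1,k)$ shows (Section~\ref{sec:eval}). It is possible when no entry is small, even if narrow misses are almost entirely forgiven.

\begin{lemma}\label{lem:bulk}
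Fix $\zeta,c_0,\varepsilon\in(0,1)$. Let $x$ be regular, with $\min_ix_i\ge\zeta w$ and $w_k\le(1+\zeta-c_0)w$. Put $\sigma=\varepsilon q_0/2$, and let $\chi(y)$ equal $0$ for $y\le0$, $\varepsilon$ for $0<y\le\sigma w$, and $1$ for $y>\sigma w$. Then
\[
\E\chi(D)\ge F(k)+\beta b_k .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:w}, $\chi(D)\ge g$. Thus \eqref{eq:low} gives $\E[\chi(D);|A|<k]\ge F(k)-b_k\E_kD^-/w$. On $|A|=k$ we use the pointwise bound
\[
w\chi(D)\ge D^+-(D-w)^++\tfrac\varepsilon2(w-D)\one[0<D\le w]
\]
and $\E_kD^+=\beta w+\E_kD^-$. With $U=\E[\chi(D);|A|>k]$, it remains to prove
\begin{equation}\label{eq:need}
\E_k(D-w)^+\le wU/b_k+\tfrac\varepsilon2\,\E_k[w-D;\,0<D\le w].
\end{equation}
Let $\eta=c_0\varepsilon/8$. A $k$-set $A$ with $D>w$ has \emph{type 1} if at least $\eta(n-k)$ helpers $j\notin A$ have $x_j<D$. Otherwise it has \emph{type 2}. We charge the two types to the two terms on the right of \eqref{eq:need}.

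\emph{Type 1.} We have $\Pr_k[\text{type 1}]\le\Pr_{k+1}[D>0]/\eta\le U/(\varepsilon\eta b_{k+1})$. By \eqref{eq:high}, $\E_{k+1}D^+\le w_{k+1}U/b_{k+1}$. Using $D-w\le(D-w_k)^++(w_k-w)$ with \eqref{eq:step} and \eqref{eq:w}, we obtain
\[
\E_k[D-w;\,\text{type 1}]\le(1+O(1/k))\,wU/b_{k+1}\le wU/b_k .
\]
The last step holds because $b_{k+1}/b_k=1+(\Lambda-k-q)/(q(k+1))$ and $\Lambda-k\to\infty$.

\emph{Type 2.} Let $A$ have type 2, and let $\pi$ be the fraction of $j\notin A$ with $x_j\ge D+\zeta w$. The mean entry outside $A$ is at least $(1-\eta)D+\pi\zeta w$. It equals $(S-1+D)/(n-k)\le w_k+\eta D$. Hence
\[
\pi\zeta w\le w_k-(1-2\eta)w\le(\zeta-c_0+2\eta)w .
\]
So a fraction at least $1-\eta-\pi\ge c_0-3\eta\ge c_0/2$ of the helpers $j\notin A$ satisfy $D\le x_j<D+\zeta w$. Let $\mathcal G$ be the family of all sets $G=A\cup\{j\}$ that arise in this way.

For $G\in\mathcal G$, put $v=x(G)-1=\sum_{j\in G}(x_j-w)$, so that $0\le v<\zeta w$. Writing $D(B)=1-x(B)$, we have
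\[
\sum_{j\in G}\big(D(G\setminus\{j\})-w\big)^+=\sum_{j\in G}(x_j-w-v)^+\le\sum_{j\in G}(x_j-w)^+-v=\sum_{i\in G}(w-x_i)^+ ,
\]
where the inequality holds because at least one term on its left is positive. If $i\in G$ and $x_i<w$, the set $B=G\setminus\{i\}$ has $D(B)=x_i-v\in(0,w)$, and $w-x_i\le w-D(B)$. Since $G$ contains a set of type 2, at most $\eta(n-k)+1\le2\eta(n-k)$ helpers outside $B$ have an entry below $w$. So each $B$ arises from at most $2\eta(n-k)$ pairs $(G,i)$. Summing over $\mathcal G$ gives
\[
\tfrac{c_0}2(n-k)\sum_{A\text{ of type 2}}(D(A)-w)\le2\eta(n-k)\sum_{|B|=k,\ 0<D(B)\le w}(w-D(B)).
\]
As $4\eta/c_0=\varepsilon/2$, this completes the proof of \eqref{eq:need}.
\end{proof}

We call $x$ a \emph{counterexample} if it minimizes $J$ and $J(x)<V$. The remaining lemmas concern a sequence of counterexamples, with arbitrary prices.

\begin{lemma}\label{lem:reg}
A sequence of counterexamples is regular.
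\end{lemma}
\begin{proof}
The terms with $\kappa\le\Lambda-\Lambda^{0.55}$ satisfy \eqref{eq:regular} by the Chernoff bound. So assume $\kappa>\Lambda-\Lambda^{0.55}$. Put
\[
k_1=\lfloor\Lambda-\Lambda^{0.55}\rfloor,\qquad k_2=\lfloor\Lambda-\Lambda^{0.58}\rfloor,\qquad k_3=\Big\lfloor\Lambda-\sqrt{\tfrac23q\Lambda\ln\Lambda}\Big\rfloor .
\]
We use the standard estimate $b_r\sim(2\pi q\Lambda)^{-1/2}e^{-(r-\Lambda)^2/(2q\Lambda)}$, valid for $|r-\Lambda|\le\Lambda^{0.6}$.

Let $\mu=pS=\Lambda/\kappa$. We have $\Phi\ge\E D^+\ge1-\mu$. Hence $1-\mu+\tau\mu\le J(x)<J_{0,1}=1$, and so $\tau<1$. By Lemma~\ref{lem:local} some entry $x_i$ lies in $(0,\frac12)$, and parts (b) and (c) give
\[
1-\mu\le\E D^+\le\Phi-\tfrac12\Pr[0<D\le x_i]\le\Phi-\tfrac12\tau(1-\mu).
\]
Consequently $\tau(1-\mu)\le\frac23\Phi$.

By Jensen's inequality, $\Phi\ge\E(1-|A|/\kappa)^+\ge F(k_1)/k_1\ge e^{-O(\Lambda^{0.1})}$. Thus $F(k_2)\le e^{-\Lambda^{0.16}/2}=o(\Phi)$. Now $J(x)<J_{n,k_2}$ reads
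\[
\Phi<F(k_2)+\tau(\Lambda/k_2-1)+\tau(1-\mu),
\]
so $\Phi=O(\tau\Lambda^{-0.42})$. It follows that $\mu\to1$. Also, Lemma~\ref{lem:local}(b) gives $M\le\Phi/(q\tau)=O(\Lambda^{-0.42})$.

We have $b_{k_3+1}=O(\Lambda^{-5/6})$ and $F(k_3)\ge\Lambda^{-1/3-o(1)}$. Since $\frac16<0.21$, allocations with $\kappa\le k_3$, $pS=O(1)$, and $M=O(\Lambda^{-0.42})$ are regular. If $\kappa>k_3$ along a subsequence, the scaled allocations $(\kappa/k_3)x$ are therefore regular. Then \eqref{eq:master} gives $\Phi\ge\Phi((\kappa/k_3)x)\ge F(k_3)$, contradicting $\Phi=O(\Lambda^{-0.42})$. Hence $\kappa\le k_3$, and $x$ is regular.
\end{proof}

Put $b^*=kb_k/\Lambda=\Pr[\mathrm{Bin}(n-1,p)=k-1]$.

\begin{lemma}\label{lem:est}
A sequence of counterexamples satisfies:
\begin{enumerate}
\item[(a)] $\Sigma=O(\beta b_k/k)$ and $\E_{k+1}D^+=O(\beta w/(\Lambda-k))$;
\item[(b)] $b^*/w_k\le\tau\le(1+O(\beta/k))\,b^*/w$;
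\item[(c)] if some entry is at most $0.9w$, then $\beta=O(k/\Lambda)$ and $\Phi=O\big(\tau/k+\tau/(\Lambda-k)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:chord},
\begin{equation}\label{eq:below}
\Phi<F(k)+\beta b_k .
\end{equation}
Comparing with \eqref{eq:master} gives $\beta>0$ and $\Sigma\le\beta b_k(1-w/w_k)=O(\beta b_k/k)$. By \eqref{eq:a}, both $a_{k-1}e_k^-$ and $a_ke^+_{k+1}$ are then $O(\beta b_k/(\Lambda-k))$. Since $a_ke^+_{k+1}\ge b_k\E_{k+1}D^+/w_k$, part (a) follows.

The storage costs of $(n,k)$ and $(n,k+1)$ differ by $\theta nw/k=\tau wb_k/b^*$. So \eqref{eq:master}, together with $J(x)<J_{n,k}$ and $J(x)<J_{n,k+1}$, gives
\[
\frac{\beta w}{w_k}<\frac{\beta\tau w}{b^*},\qquad \frac{(1-\beta)\tau w}{b^*}<1-\frac{\beta w}{w_k}\le1-\beta+\beta\,\frac{w_k-w}{w}.
\]
With \eqref{eq:w}, this proves (b).

For (c), let $x_i\le0.9w$. Then
\begin{equation}\label{eq:beta}
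\beta w\le\E_kD^+\le x_i\Pr\nolimits_k[D>0]+2\E_k(D-w_k)^++2w_k\Pr\nolimits_k[x_i<D\le2w_k].
\end{equation}
By \eqref{eq:low} and \eqref{eq:below}, $\Pr_k[D>0]\le\beta+a_{k-1}e_k^-/b_k=(1+o(1))\beta$. By \eqref{eq:step} and (a), the second term on the right of \eqref{eq:beta} is $o(\beta w)$. For the third, split according to whether $i\in A$. Lemma~\ref{lem:local}(a) and part (b) give
\[
b_k\Pr\nolimits_k[x_i<D\le2w_k]\le pb^*+2\tau w_k=O(b^*).
\]
Hence $\beta=O(b^*/b_k)=O(k/\Lambda)$. Finally, $b_{r-1}/b_r\le k/\Lambda$ for $r\le k$, so $F(k)\le b^*\Lambda/(\Lambda-k)$. The bound on $\Phi$ follows from \eqref{eq:below} and $b^*=O(\tau/k)$.
\end{proof}

In the next two lemmas we write $\rho=p/q$, which is bounded.

\begin{lemma}\label{lem:one}
No sequence of counterexamples has $k=1$ throughout.
\end{lemma}
\begin{proof}
Suppose $k=1$. Then $b^*=q^{n-1}$, and $\hat\tau=\tau/b^*=O(1)$ by Lemma~\ref{lem:est}(b). Let $N=\{i:x_i<1\}$, $\ell=|N|$, and $\Delta=\ell/2-x(N)$. Then
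\begin{equation}\label{eq:one}
q^{-n}J(x)=1+\rho\ell+Q+\hat\tau\rho\,(n-\ell/2-\Delta),\qquad Q=\sum_{|B|\ge2,\ x(B)<1}\rho^{|B|}.
\end{equation}
Setting all entries in $N$ to $\frac12$ makes $Q=\Delta=0$, and gives a cost of at least $V$ by Lemma~\ref{lem:local}. So $Q<\hat\tau\rho\Delta$, and $\Delta>0$. The number of pairs in $N$ with sum below $1$ is at least $\sum_{\{i,j\}\subseteq N}(1-x_i-x_j)=(\ell-1)\Delta$. Hence $\rho(\ell-1)<\hat\tau$, and so $\rho\ell=O(1)$ and $\ell=o(n)$. Thus $\beta\le2\ell/n\to0$, and Lemma~\ref{lem:est}(b) gives $\hat\tau\le2+o(1)$.

Let $x_i$ be the smallest entry in $N$ and $x_j>0$ the largest. Lemma~\ref{lem:local}(a) with $y=1$ gives $1\le\hat\tau(1-x_j)$, so $x_j\le\frac12+o(1)$. Lemma~\ref{lem:local}(c) gives
\begin{equation}\label{eq:squeeze}
1-x_j\le\rho\,(x(N)-x_j)\le\rho(\ell-1)x_j ,
\end{equation}
so $\rho(\ell-1)\ge1-o(1)$.

We claim that $\hat\tau\to2$ and $\rho\Delta\to0$. If $x_i+x_j\ge1$, all entries in $N$ are $\frac12+o(1)$ and $\hat\tau\ge2$, so the claim holds. If $x_i+x_j<1$, then $D_i>x_i$ whenever $A\setminus\{i\}$ is empty or is a single member of $N$. Lemma~\ref{lem:local}(a) then gives $1+\rho(\ell-1)\le\hat\tau$. This forces $\hat\tau\to2$ and $\rho(\ell-1)\to1$. By \eqref{eq:squeeze}, $x_j\to\frac12$ and $\rho(x(N)-x_j)\to\frac12$, so again $\rho\Delta\to0$.

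Now \eqref{eq:one} gives $q^{-n}J(x)-\hat\tau\rho n\ge1-o(1)$. Take $h=\max\{1,\lfloor1/(2\rho)\rfloor\}$. Either $h=1$ and $\rho>\frac12$, or $\rho h\in[\frac14,\frac12]$. In both cases
\[
q^{-n}J_{n-h,1}-\hat\tau\rho n=(1+\rho)^h-\hat\tau\rho h\le e^{1/4}-\tfrac12+o(1)<0.8 .
\]
This contradicts $J(x)<V$.
\end{proof}

\begin{lemma}\label{lem:small}
Consider a sequence of counterexamples in which $k\to\infty$, or in which $k\ge2$ is constant. Put $\zeta=q_0/4$ in the first case and $\zeta=0.9$ in the second. Suppose that $Z=\{i:x_i<\zeta w\}$ is nonempty, and let $\ell=|Z|$ and $\xi=\max_{i\in Z}x_i$. Then
\[
\ell p=O(1)\qquad\text{and}\qquad \xi\,\Phi=o(\tau w^2).
\]
If $k$ is constant, then also $\kappa\to k$, and every entry outside $Z$ is at least $1/k-o(1)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:est}(c) applies, so $\beta=O(k/\Lambda)$.

\emph{Case $k\to\infty$.} We have $\xi\le w_0/4$. Lemma~\ref{lem:local}(b), applied to the third term of $\Sigma$, and Lemma~\ref{lem:est} give
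\[
\tfrac34q\tau\xi\le\Sigma=O(b^*/k)=O(\tau w^2).
\]
Thus $\xi=O(w^2)$. Since $\Phi=o(\tau)$ by Lemma~\ref{lem:est}(c), we get $\xi\Phi=o(\tau w^2)$.

To bound $\ell$, take a nonempty $Z'\subseteq Z$. Let $X=|A\cap Z'|$ for a uniform $(k+1)$-set $A$, and let $\nu=\E X=(k+1)|Z'|/n$. The mean entry outside $Z'$ exceeds the mean entry in $Z'$ by some $d\ge3/(4\kappa)$. Moreover, $\E_{k+1}[D\mid X]=1-(k+1)/\kappa+(X-\nu)d$, and $1-(k+1)/\kappa\ge-1/\kappa$. Jensen's inequality and Lemma~\ref{lem:est}(a) give
\begin{equation}\label{eq:count}
\E\big(X-\nu-\tfrac43\big)^+\le\tfrac43\kappa\,\E_{k+1}D^+=O\Big(\frac{k}{\Lambda(\Lambda-k)}\Big)=o(1).
\end{equation}

Suppose $k+1>n/6$. If $\ell\ge\lceil2/q_0\rceil$, choose $Z'$ of size $\lceil2/q_0\rceil$. The event $X=|Z'|$ has probability bounded away from zero, and on it $X-\nu\ge q|Z'|\ge2$. This contradicts \eqref{eq:count}, so $\ell=O(1)$.

Suppose $k+1\le n/6$; we may assume $\ell\ge2$. Choose $|Z'|=\min\{\ell,\lfloor n/(3k+3)\rfloor\}\ge2$. Then $\nu\le\frac13$, and $\nu\ge\frac29$ unless $Z'=Z$. Furthermore,
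\[
\Pr[X\ge2]\ge\E\binom X2-2\,\E\binom X3\ge\Big(1-\frac{2\nu}3\Big)\E\binom X2\ge\frac{\nu^2}{16}.
\]
By \eqref{eq:count}, $\nu^2=O(k/(\Lambda(\Lambda-k)))=o(1)$. So $Z'=Z$, and $(\ell p)^2\le(\nu\Lambda/k)^2=O(1/k+1/(\Lambda-k))=O(1)$.

\emph{Case $k\ge2$ constant.} Here $\beta=O(1/\Lambda)$, so $1/\kappa=1/k-O(1/\Lambda)$. By Lemma~\ref{lem:est}, $\Phi=O(\tau)$ and
\begin{equation}\label{eq:price}
k-o(1)\le\tau/b^*\le k+1+o(1).
\end{equation}
Since $a_{k-1}/a_k\to0$, the first term of $\Sigma$ gives $\E_kD^-=O(\beta)$. Hence $\E_k|D|=O(1/\Lambda)$. Now $\E_k[D\mid i\in A]=\beta w-\frac{n-k}{n-1}(x_i-1/\kappa)$. Averaging absolute values over $i$ gives $\frac1n\sum_i|x_i-1/k|=O(1/\Lambda)$. Put $\omega=\Lambda^{-1/2}$, and call helper $j$ \emph{typical} if $|x_j-1/k|\le\omega$. All but $o(n)$ helpers are typical.

Let $x_i<1/k-k\omega$. With probability $(1-o(1))b^*$, the set $A\setminus\{i\}$ consists of $k-1$ typical helpers, and then $x_i<D_i\le1/k+k\omega$. Lemma~\ref{lem:local}(a) and \eqref{eq:price} give
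\[
x_i\le\frac1k-\frac1{k+1}+o(1)=\frac wk+o(1).
\]
Therefore $Z=\{i:x_i<1/k-k\omega\}$, and $\xi\le1/(3k)+o(1)$. For $i\in Z$, the inequalities $x_i<D_i\le1/k+k\omega$ thus persist when one member of $Z\setminus\{i\}$ is added to the typical helpers. Counting these sets as well gives $(1+\rho(\ell-1))(1-o(1))b^*\le\tau(1/k+k\omega)$. So
\begin{equation}\label{eq:few}
\rho(\ell-1)\le1/k+o(1)\le\tfrac12+o(1),
\end{equation}
and in particular $\ell p=O(1)$ and $q^{-\ell}=O(1)$.

It remains to show that $\xi\to0$. Suppose that $\xi\to\xi_0>0$ along a subsequence, and take $i\in Z$ with $x_i=\xi$. Put $h_0=\lceil1/(k\xi_0)\rceil-1\ge2$. By Lemma~\ref{lem:local}(b) and \eqref{eq:price},
\begin{equation}\label{eq:useful}
\Pr[\xi/2<D_i\le\xi]\ge\frac{\tau\xi}2\ge\Big(\frac1{2(h_0+1)}-o(1)\Big)b^* .
\end{equation}
On this event $|A\setminus Z|\le k-1$, as the entries outside $Z$ are at least $1/k-o(1)$. Because $q^{-\ell}=O(1)$, the outcomes with $|A\setminus Z|\le k-2$ have probability $o(b^*)$. So do those in which $A\setminus Z$ has $k-1$ members, not all typical. In the remaining outcomes, $D_i\le\xi$ requires $h$ members of $Z\setminus\{i\}$ with $(h+1)\xi\ge1/k-o(1)$, and so $h\ge h_0$. By \eqref{eq:few}, their probability is at most
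\[
b^*\sum_{h\ge h_0}\frac{(\rho(\ell-1))^h}{h!}\le\Big(\frac65\cdot\frac{1}{2^{h_0}h_0!}+o(1)\Big)b^* .
\]
This contradicts \eqref{eq:useful}, since $\frac{12}5(h_0+1)<2^{h_0}h_0!$ for all $h_0\ge2$.
\end{proof}

\section{The Overall Algorithm and Optimality}
\subsection{Optimality of Symmetric Allocations}

\begin{theorem}\label{thm:main}
For every $p_0<1$ there is a constant $\Lambda_0$ with the following property. If $p\le p_0$ and $np\ge\Lambda_0$, then for every $\theta>0$,
\[
\min_{x\ge0}\Big\{\Pr[x(A)<1]+\theta\sum_{i=1}^nx_i\Big\}
=\min_{0\le m\le n,\ 1\le k\le n}\Big\{\Pr[\mathrm{Bin}(m,p)<k]+\theta\,\frac mk\Big\}.
\]
\end{theorem}
\begin{proof}
The right side is $V$, because $J_{m,k}\ge1=J_{0,1}$ for $k>n$. If the theorem fails, there is a sequence of counterexamples with $p\le p_0$ and $\Lambda\to\infty$. It is regular by Lemma~\ref{lem:reg}. By Lemma~\ref{lem:one}, we can pass to a subsequence on which $k\to\infty$ or $k\ge2$ is constant. Define $Z$, $\ell$, and $\xi$ as in Lemma~\ref{lem:small}, with $\xi=0$ if $Z$ is empty. Since $\ell p=O(1)$, we have $\ell=o(n)$ and $q^\ell\ge\varepsilon$ for a fixed $\varepsilon\in(0,1)$.

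Let $x'$ be the restriction of $x$ to the $m=n-\ell$ helpers outside $Z$, and mark its parameters by primes. The removed entries are below the mean, so $\kappa'\le\kappa$ and $\kappa'/\kappa\to1$. Also $b'_{k'+1}\le q^{-\ell}b_{k+1}$ and $\Lambda'=\Lambda-O(1)$. Hence $x'$ is regular. It satisfies the other hypotheses of Lemma~\ref{lem:bulk} as well:
\begin{itemize}
\item If $k\to\infty$, then $w'/w\to1$ and $w'_{k'}/w'\to1$. The constants $(\zeta,c_0)=(q_0/5,q_0/10)$ work.
\item If $k$ is constant and $Z$ is empty, then $w_k\le1.6w$ by \eqref{eq:w}. The constants $(0.9,0.3)$ work.
\item If $k$ is constant and $Z$ is nonempty, then $\kappa'\to k$. So $w'\in\{1/(k+1),1/k\}$ and $w'_{k'}\to1/k$, while all entries are at least $1/k-o(1)$. Again $(0.9,0.3)$ work.
\end{itemize}
Let $\chi$ be the function of Lemma~\ref{lem:bulk} for $x'$ and $\varepsilon$. That lemma and \eqref{eq:chord}, applied with $m$ helpers, give
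\begin{equation}\label{eq:final}
\E\chi(D')+\theta S'\ge\min\{J_{m,k'},J_{m,k'+1}\}\ge V .
\end{equation}

Put $Y=x(A\cap Z)$. It is independent of $D'=1-x(A\setminus Z)$, and $\Phi=\Pr[Y<D']$. For every $y>0$ we have $\Pr[Y<y]\ge q^\ell\ge\varepsilon$. In particular, $\Pr[D'>0]\le\Phi/\varepsilon$. For $y>\sigma w'\ge\sigma w$ we have
\[
\Pr[Y\ge y]\le\frac{\E Y^2}{(\sigma w)^2}\le\frac{(1+\ell p)\,\xi\,\E Y}{(\sigma w)^2}.
\]
Conditioning on $D'$ and using Lemma~\ref{lem:small}, we obtain
\[
\Phi\ge\E\chi(D')-O(\xi\Phi/w^2)\,\E Y\ge\E\chi(D')-\tau\,\E Y .
\]
Since $\tau\E Y=\theta x(Z)=\theta(S-S')$, inequality \eqref{eq:final} gives $J(x)\ge V$. This is a contradiction.
\end{proof}

\subsection{Algorithm Description and Optimality}
Let $\varphi$ be the lower convex envelope on $[0,n]$ of the points $(m/k,F_m(k))$ with $0\le m\le n$ and $1\le k\le n$. Denote its breakpoints by $0=S_0<\dots<S_L=n$, and its slope on $[S_{l-1},S_l]$ by $-\theta_l$. The point $(n,q^n)$ is strictly the lowest, so $\theta_1>\dots>\theta_L>0$.

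\medskip
\noindent\textbf{Algorithm 1} (coded retention-aware caching).
\begin{enumerate}
\item Compute $\varphi$, and sort the pairs $(c,l)$ by decreasing $W_c\theta_l$.
\item For each slot $t$, start from $y_{ct}=0$ for all $c$. Scan in order the pairs with $W_c\theta_l>\alpha f(t)$, and increase $y_{ct}$ by $\min\{S_l-S_{l-1},\ sn-\sum_{c'}y_{c't}\}$.
\item Write $y_{ct}$ as a convex combination of two adjacent breakpoints, and cut content $c$ into two parts in these proportions. Cut each part into $n$ equal segments, and give them the $n$ cyclic shifts of the symmetric allocation of its breakpoint.
\end{enumerate}

\begin{theorem}\label{thm:alg}
If $p\le p_0<1$ and $np\ge\Lambda_0(p_0)$, then Algorithm~1 returns a global optimum of \eqref{eq:problem} in $O(Cn^2(T+\log(Cn)))$ arithmetic operations. In this optimum, the total storage $y_{ct}$ of each content is nonincreasing in $t$.
\end{theorem}
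\begin{proof}
Theorem~\ref{thm:main} at the prices $\theta_1,\dots,\theta_L$ shows that $\Phi(x)\ge\varphi(S(x))$ for every allocation. Given a feasible solution and a slot $t$, put $y_c=\sum_jz_{ctj}S(x^{ctj})$. Then $0\le y_c\le n$ and $\sum_cy_c\le sn$. By Jensen's inequality, the slot costs at least
\[
\sum_c\big(W_c\varphi(y_c)+\alpha f(t)y_c\big).
\]
Since $\varphi$ is convex, minimizing this bound is a fractional knapsack problem, in which item $(c,l)$ has size $S_l-S_{l-1}$ and gain $W_c\theta_l-\alpha f(t)$ per unit. Step 2 solves it. Step 3 attains the bound, and puts the load $\sum_cy_{ct}/n\le s$ on every helper.

The values $F_m(k)$ take $O(n^2)$ operations by Pascal's recursion, and $L=O(n^2)$. This gives the complexity. The order in Step 1 does not depend on $t$, and the scanned prefix shrinks as $f(t)$ grows. So $y_{ct}$ is nonincreasing.
\end{proof}

The last statement is the coded counterpart of \cite[Lemma 1]{AY}. It concerns total storage. A change of code between slots may still require an individual helper to receive new data.

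\section{Performance Evaluation}\label{sec:eval}
We compare the solution analytically with three alternatives.

\emph{Whole copies.} Fix $p$, and let $\theta\to0$ with $\ln(1/\theta)=o(n)$. The least cost with whole copies is
\[
\min_m\{q^m+\theta m\}\sim\frac{\theta\ln(1/\theta)}{\ln(1/q)}.
\]
For any fixed $\varepsilon\in(0,1)$, the allocation $(n,\lfloor(1-\varepsilon)\Lambda\rfloor)$ has miss probability $o(\theta)$ by the Chernoff bound. Conversely, every allocation has $J\ge(1-pS)^++\theta S\ge\theta/p$. So the coded optimum is $(1+o(1))\theta/p$, and coding saves a factor of order $\ln(1/\theta)$.

\emph{Spreading over all helpers.} For $1\le k<n$, the allocations $(n,k)$ and $(n,k+1)$ have equal cost at $\theta=k(k+1)b_k/n$. Since $F_{n-1}(k)=F_n(k)+kb_k/n$, the allocation $(n-1,k)$ is cheaper than both at that price, by $b_k/n$. Leaving a helper empty can thus be strictly better. This is why zero and near-zero entries need separate treatment in the proof.

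\emph{A hard budget.} Fix $p$, and require one uncut content to satisfy $S(x)\le(n+1)/2$. The allocation $(1,\frac12,\dots,\frac12)$ has miss probability $q^n+(n-1)pq^{n-1}$. A feasible symmetric allocation has miss probability at least $q^n+npq^{n-1}$ if $k\ge2$, and at least $q^{(n+1)/2}$ if $k=1$. Both are strictly larger for all large $n$. Hence Theorem~\ref{thm:main} becomes false if the price is replaced by a hard budget, however dense the network.

\section{Conclusions}
With a linear storage cost, the coded allocation problem has an exactly optimal symmetric solution at every price, provided that $p\le p_0<1$ and $np\ge\Lambda_0(p_0)$. In that range, coded retention-aware caching with segmentation and free rewriting reduces to a convex hull computation and a sort. Our proof gives no numerical value for $\Lambda_0$, and we do not know whether either restriction on $n$ and $p$ is needed. Schedules in which helpers may only evict data, and coding across contents, are not covered.

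\end{document}
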